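# FINITE RATE OF INNOVATION SAMPLING WITH AN UNKNOWN SPECIAL AFFINE FOURIER TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream of $K$ Dirac impulses can be recovered from $2K+1$ low-pass samples in the domain of a Special Affine Fourier Transform (SAFT), provided that the transform is known. We remove this hypothesis and find the exact sample counts that result. We consider noiseless samples through the ideal low-pass kernel, a known sampling step, and a real SAFT whose chirp parameters lie anywhere in a fixed alias-free range. Recovery is up to the constant gain of the transform.

In this setting, $\lfloor 3K/2\rfloor+2$ samples determine almost every signal, $4K-1$ samples determine every signal with no impulse on the sampling grid, and $6K-3$ samples determine every signal whose impulses are all visible to the sampler. Each count is optimal for every $K$. With the original $2K+1$ samples, every visible signal is determined up to a list of $O(K^6)$ candidates.

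***Index Terms***: Blind recovery, finite rate of innovation (FRI), identifiability, sampling, special affine Fourier transform.

## 1. INTRODUCTION

Sampling theorems usually assume that the acquisition system is known exactly. In the SAFT domain, the system depends on continuous parameters, such as a fractional Fourier order or a propagation distance, which may themselves be uncertain. This raises two questions.

**Q. 1** Can a sparse signal be recovered when the transform that shaped its samples is unknown?

**Q. 2** How many samples does the missing knowledge cost?

Vetterli, Marziliano and Blu [1] developed FRI sampling in the Fourier domain, and Bhandari and Marziliano [2] carried it to the fractional Fourier domain. Our starting point is Theorem 1 of Bhandari and Eldar [3]. It recovers $K$ impulses spread over a duration $T$ from $N\ge T/\Delta+1$ samples at step $\Delta$, under the explicit hypothesis that the SAFT matrix is known. Its proof needs $T/\Delta\ge 2K$, so $N\ge 2K+1$. The same authors treated further kernels in [4]. Pavlíček and Bhandari [5] gave a time-domain method that uses $2K$ samples for the sinc kernel, again with the transform known. For a known sensor array, Wax and Ziskind [6] showed that about $3K/2$ measurements identify almost every configuration of sources.

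Unknown systems have been studied under other assumptions. These include separated spikes with a filter from a random subspace [7], generic bases [8], and many snapshots [9]. Those results do not cover one deterministic record of arbitrary impulses, and we know of no earlier sample count for an unknown SAFT.

In this paper we answer both questions for noiseless ideal low-pass samples and real SAFT matrices. Table 1 lists the results, which hold under the conventions of Section 2.1. For almost every signal, our count never exceeds that of [3], and for $K\ge5$ it is below the $2K$ of [5], although the transform is unknown.

**Table 1:** Sample counts for $K$ impulses.

| Transform | Signals | Conclusion | Samples |
|---|---|---|---|
| known [3] | all | unique | $T/\Delta+1\ge 2K+1$ |
| known [5] | all | unique | $2K$ |
| **unknown** | all | $O(K^6)$ candidates | $2K+1$ |
| **unknown** | almost all | unique | $\lfloor 3K/2\rfloor+2$ (optimal) |
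| **unknown** | off-grid | unique | $4K-1$ (optimal) |
| **unknown** | all | unique | $6K-3$ (optimal) |

Several of our tools are borrowed. The rational form of sinc samples comes from [1, 5], and we treat on-grid impulses as Welch and Berlekamp treat errors [10]. Squaring the samples at the price of doubling their number is familiar from unsigned sampling [11]. Lag products are a standard way to estimate a polynomial phase [12]. Comparing tangent spaces to prove generic uniqueness is a method from the theory of secant varieties [13].

## 2. LOW-PASS SAMPLES IN THE SAFT DOMAIN

### 2.1. Measurement Model

Let $\mathbf\Lambda_{\mathsf S}=\left[\begin{array}{cc|c}a&b&p\\c&d&q\end{array}\right]$ be real, with $ad-bc=1$ and $b\neq0$. Put $\mathcal Q(t)=(at^2+2pt)/2b$. In [3], the signal $s(t)=\sum_k\mu_k\delta(t-t_k)$ is filtered by SAFT convolution with $\Delta^{-1}e^{-\jmath\mathcal Q(t)}\operatorname{sinc}(t/\Delta)$. It is then sampled at $t=n\Delta$ for $n\in I=\{0,\dots,N-1\}$. Apart from a constant gain, the samples are

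$$
y_n=e^{-\jmath\theta(n)}\sum_k\mu_ke^{\jmath\theta(\tau_k)}\operatorname{sinc}(n-\tau_k),\qquad n\in I. \tag{1}
$$

Here $\tau_k=t_k/\Delta$ and $\theta(x)=\mathcal Q(\Delta x)=\alpha x^2+\beta x$. We call $\theta$ the *chirp*. These are the samples defined in the statement of [3, Theorem 1]. The derivation there passes through a periodic extension, which we do not use.

The step $\Delta$ and the bound $K\geq 1$ are known, and $\mathbf\Lambda_{\mathsf S}$ is unknown. Three conventions remove ambiguities that no recovery method could resolve.

- **Gain.** The constant gain of the transform is absorbed into the weights $\mu_k\in\mathbb C$.
- **Visibility.** An impulse with $\tau_k\in\mathbb Z\setminus I$ contributes nothing to (1). A *signal* therefore means at most $K$ impulses at distinct real locations outside $\mathbb Z\setminus I$. This includes every such stream inside the observation window. An impulse is *on-grid* if $\tau_k\in I$, and *off-grid* otherwise.
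- **Aliasing.** Let $\ell$ be a chirp with $\ell(\mathbb Z)\subset2\pi\mathbb Z$. Replacing $\theta$ by $\theta+\ell$ and $\mu_k$ by $\mu_ke^{-\jmath\ell(\tau_k)}$ changes no sample. We therefore let $(\alpha,\beta)$ range over a fixed translate of $[-\pi/2,\pi/2)\times[-\pi,\pi)$. Without this convention, our results hold up to that substitution, which preserves all locations and all $|\mu_k|$.

Chirps in this range correspond bijectively to points $(u,v)=(e^{2\jmath\alpha},e^{\jmath(\alpha+\beta)})$ of the torus, and

$$
w_n:=e^{\jmath\theta(n)}=u^{n(n-1)/2}v^n .
$$

An *explanation* of the data is a pair $(s,\theta)$ satisfying (1). The samples *determine* a signal if all their explanations have that signal.

### 2.2. Rational Form of the Samples

Put $z_n=(-1)^ny_n$. Since $\sin\pi(n-\tau)=-(-1)^n\sin\pi\tau$, we have

$$
\boxed{\,z_n=\bar w_nR(n)+\varepsilon_n,\qquad R(x)=\sum_{\tau_k\notin\mathbb Z}\frac{\rho_k}{x-\tau_k}=\frac{P(x)}{D(x)}.\,} \tag{2}
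$$

Here $\rho_k=-\pi^{-1}\mu_ke^{\jmath\theta(\tau_k)}\sin\pi\tau_k$. The term $\varepsilon_n$ equals $(-1)^n\mu_k$ if $n=\tau_k$, and is zero otherwise.

Let $L$ be the number of off-grid impulses. Then $D$ is real and monic of degree $L$, $\deg P<L$, and $\varepsilon$ has at most $K-L$ nonzero entries. Conversely, every triple $(R,\varepsilon,w)$ of this form comes from exactly one pair $(s,\theta)$.

Multiplying $P$ and $D$ by $\prod_{\varepsilon_n\ne0}(x-n)$ gives polynomials $\tilde P$ and $\tilde D$, with $\tilde D$ real, such that

$$
\tilde D(n)w_nz_n=\tilde P(n)\quad(n\in I),\qquad \deg\tilde D\le K,\quad \deg\tilde P<K. \tag{3}
$$

Multiplying the data by a chirp sequence maps explanations bijectively to explanations, preserving $R$ and all locations. We call this *chirp invariance*. For a polynomial $P$, we write $\bar P$ for the polynomial with conjugated coefficients.

## 3. SAMPLING FRI SIGNALS IN AN UNKNOWN SAFT DOMAIN

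We first find combinations of samples that separate the signal from the chirp. We then describe the normal spaces of the set of possible data. The sampling theorem rests on these two ingredients.

### 3.1. Magnitudes and Lag Products

**Lemma 1.** *Consider two explanations of the same data.*

*(a) If $N\ge2K$ and their chirps agree, then their signals agree.*

*(b) If $N\ge4K-1$, then $|R_1|=|R_2|$ on the real line. In particular, $D_1=D_2$.*

*Proof.* In (a), equation (3) shows that $\tilde P_1\tilde D_2-\tilde P_2\tilde D_1$ vanishes on $I$. Its degree is below $2K$, so $R_1=R_2$. Then (2) gives $\varepsilon_1=\varepsilon_2$.

In (b), the real polynomial $|\tilde P_1\tilde D_2|^2-|\tilde P_2\tilde D_1|^2$ vanishes on $I$ and has degree at most $4K-2$, so it is zero. All poles of $R_1$ and $R_2$ are real and simple, so $D_1=D_2$. ∎

Part (a) is the known-transform result of [1, 5].

**Lemma 2.** *Suppose $L\ge1$, and put $g_n=D(n)z_n$. There are polynomials $\Pi$ and $\Gamma$, with positive leading coefficients and degrees at most $4L-4$, such that*

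$$
g_ng_{n+2}\,\bar g_{n+1}^{\,2}=\bar u\,\Pi(n),\qquad u^ng_{n+1}\bar g_n=\bar v\,\Gamma(n) \tag{4}
$$

*whenever $0\le n\le N-3$ and $\varepsilon_n=\varepsilon_{n+1}=\varepsilon_{n+2}=0$.*

*Proof.* At these indices $g_n=\bar w_nP(n)$, and $w_{n+1}/w_n=u^nv$. Take $\Pi(x)=P(x)P(x+2)\bar P(x+1)^2$ and $\Gamma(x)=P(x+1)\bar P(x)$. If $\lambda\neq0$ is the leading coefficient of $P$, their leading coefficients are $|\lambda|^4$ and $|\lambda|^2$. ∎

### 3.2. Normal Spaces of the Sample Map

Let $\mathcal X$ be the set of $\xi=(P,D,u,v)$ such that:

- $D$ is monic with $K$ simple real roots, all outside $I$, and has degree $K$;
- $P$ has degree $K-1$, has simple roots, and is coprime to $\bar P$;
- $|u|=|v|=1$.

This is a semialgebraic manifold of real dimension $3K+2$. Almost every signal with $K$ impulses gives a point of $\mathcal X$. Define

$$
\Phi:\mathcal X\to\mathbb C^N,\qquad \Phi(\xi)_n=\bar w_nP(n)/D(n).
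$$

Since $P$ has no real root, all entries of $z=\Phi(\xi)$ are nonzero.

Let $W(x)=\prod_{n\in I}(x-n)$. Each real-linear functional on $\mathbb C^N$ can be written as

$$
\dot z\longmapsto\operatorname{Re}\sum_{n\in I}\frac{f(n)}{W'(n)}\frac{\dot z_n}{z_n} \tag{5}
$$

for a unique complex polynomial $f$ of degree below $N$. This correspondence depends only on $z$. Let $\mathcal N(\xi)$ be the space of those $f$ whose functional annihilates the image of $d\Phi_\xi$. Its real dimension is $2N-\operatorname{rank}d\Phi_\xi$.

Write $f=F+\jmath S$ with $F$ and $S$ real, and put

$$
\mathcal F=\{F+\jmath S:\ \deg F\le N-2,\ \deg S\le N-4\}.
$$

A negative degree bound means that the polynomial is zero.

**Lemma 3.** *For $\xi\in\mathcal X$, we have $\mathcal N(\xi)=\{f\in\mathcal F: P\text{ divides }f\text{ and }D\text{ divides }F\}$.*

*Proof.* As local coordinates, use $(\alpha,\beta)$, the leading coefficient $\lambda$ and the roots $\zeta_i$ of $P$, and the roots $\tau_k$ of $D$. Then

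$$
\frac{\dot z_n}{z_n}=\frac{\dot\lambda}{\lambda}-\jmath(\dot\alpha n^2+\dot\beta n)-\sum_i\frac{\dot\zeta_i}{n-\zeta_i}+\sum_k\frac{\dot\tau_k}{n-\tau_k}. \tag{6}
$$

Lagrange interpolation gives

$$
\sum_{n\in I}\frac{f(n)}{W'(n)(x-n)}=\frac{f(x)}{W(x)}.
$$

Hence (5) annihilates all complex variations $\dot\zeta_i$ exactly when $f(\zeta_i)=0$. It annihilates the real variation $\dot\tau_k$ exactly when $F(\tau_k)=0$.

Expanding the same identity at infinity shows that $\sum_n n^if(n)/W'(n)=0$ for $0\le i<l$ exactly when $\deg f\le N-1-l$. The complex variation $\dot\lambda$ imposes the condition with $i=0$ on both $F$ and $S$. The variations $\dot\beta$ and $\dot\alpha$ impose the conditions with $i=1,2$ on $S$. Together these say that $f\in\mathcal F$. ∎

We also use the following standard facts about semialgebraic sets and maps. The first three are in [14] and the last is in [15].

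- **(S1)** Maps do not increase dimension, and maps with finite fibres preserve it. If all nonempty fibres have dimension at least $m$, the dimension of the domain exceeds that of the image by at least $m$.
- **(S2)** A subset of a manifold either has interior points, or has lower dimension and measure zero. An infinite set contains an injective $C^1$ arc.
- **(S3)** A family of nonempty sets has a semialgebraic selection. A map defined on a manifold is $C^1$ on a dense open semialgebraic subset.
- **(S4)** A subset of $\mathbb R^2$ defined by polynomial equations of degree at most $m$ has at most $m(2m-1)$ connected components.

### 3.3. Sampling and Reconstruction with an Unknown SAFT

**Theorem 1 (FRI Sampling in an Unknown SAFT Domain).** *Let $K\ge1$, and consider the noiseless samples (1) with unknown chirp, under the conventions of Section 2.1.*

1. *If $N\ge6K-3$, the samples determine every signal.*
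2. *If $N\ge4K-1$, they determine every signal that has no on-grid impulse.*
3. *If $N\ge2K+1$, at most $288K^6$ signals are consistent with any given data, and at most one for each chirp.*
4. *If $N\ge\lfloor3K/2\rfloor+2$, then for every chirp the samples determine the signal for Lebesgue-almost every $(\tau,\mu)\in\mathbb R^K\times\mathbb C^K$.*

*In parts 1, 2 and 4 the chirp is also determined, provided that at least one impulse is off-grid. For every $K$, each of these three parts is false with one sample fewer.*

In parts 2 and 4, the competing explanations range over all signals and all chirps. Part 3 shows that, with $2K+1$ samples, $O(\log K)$ bits of side information can replace knowledge of $\mathbf\Lambda_{\mathsf S}$. We prove sufficiency here and optimality in Section 3.4.

**Proof of parts 1 and 2.** Take two explanations. In both parts $N\ge4K-1$, so by Lemma 1(b) they have the same $D$, the same $L$ and the same sequence $g_n$. If $L=0$, then $\varepsilon_1=z=\varepsilon_2$ and the signals agree.

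Suppose $L\ge1$, and let $m$ be the number of indices at which $\varepsilon_1$ or $\varepsilon_2$ is nonzero. Each such index lies in at most three consecutive triples. So (4) holds for both explanations at no fewer than $N-2-3m$ values of $n$.

- In part 1, $m\le2(K-L)$, so $N-2-3m\ge6L-5\ge4L-3$.
- In part 2, $m\le K-L$, so $N-2-3m\ge K+3L-3\ge4L-3$.

Therefore $\bar u_1\Pi_1=\bar u_2\Pi_2$ as polynomials. Both $\Pi_i$ have positive leading coefficients, so $u_1=u_2$. The second identity in (4) then gives $v_1=v_2$ in the same way. By Lemma 1(a), the signals agree. ∎

In the setting of part 2, this gives an explicit reconstruction of a nonzero signal.

1. Find a nonzero solution of the linear equations $|z_n|^2B(n)=A(n)$, $n\in I$, with $\deg A\le2K-2$ and $\deg B\le2K$. The degree count of Lemma 1(b) gives $A/B=|R|^2$, whose poles are the $\tau_k$.
2. Interpolate the two sequences in (4), in order. The phases of their leading coefficients give $u$ and $v$.
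3. Interpolate $P(n)=w_ng_n$, and obtain the $\mu_k$ from the residues of $P/D$.

**Proof of part 3.** By Lemma 1(a), each chirp admits at most one signal.

Let $J=\{0,\dots,2K\}$. If some explanation has $L=0$, at most $K$ of the values $z_n$, $n\in J$, are nonzero. If some explanation has $L\ge1$, then $\tilde P\ne0$ in (3), so at least $K+2$ of them are nonzero. The data therefore decide which case holds. In the first case $\varepsilon=z$, and the signal is unique.

In the second case, let $\mathcal Z$ be the set of $(u,v)$ for which the system

$$
B(n)w_nz_n=A(n),\qquad n\in J, \tag{7}
$$

has a solution $(A,B)\ne0$ with $B$ real, $\deg B\le K$ and $\deg A<K$. Counting zeros shows that both $A$ and $B$ are then nonzero. By (3), it suffices to prove $|\mathcal Z|\le288K^6$.

*Finiteness.* Suppose $\mathcal Z$ is infinite. By (S2) and (S3), there is a $C^1$ family of distinct chirps $\theta_r$ with solutions $(A_r,B_r)$, for $r$ in an interval. After shrinking the interval, the set $\{n\in J:B_r(n)=0\}$ does not depend on $r$.

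Differentiate (7) in $r$ and multiply by $B(n)$. This shows that the polynomial

$$
H=\dot BA-B\dot A+\jmath\dot\theta AB
$$

vanishes on $J$. Its degree is at most $2K+1$. We claim that $H=0$ for every $r$.

Otherwise $H=\gamma W_J$, where $W_J=\prod_{n\in J}(x-n)$. Comparing leading coefficients gives

$$
\gamma=\jmath\,\dot\alpha\,A_{K-1}B_K\ne0,
$$

where $A_{K-1}$ and $B_K$ are the coefficients of $x^{K-1}$ in $A$ and of $x^K$ in $B$. In particular, $\deg B=K$.

If $B(n)=0$ for some $n\in J$, then $A$, $\dot A$ and $\dot B$ also vanish at $n$. Then $H$ has a double zero, which $W_J$ does not have. So $B$ is coprime to $W_J$. The congruence

$$
\dot B\cdot(A/\gamma)\equiv W_J \pmod B
$$

now shows that $\dot B$ is coprime to $B$. Taking imaginary parts of coefficients, $B$ divides $\dot B\operatorname{Im}(A/\gamma)$. Since $\deg A<\deg B$, the polynomial $A/\gamma$ must be real. But its leading coefficient is $1/(\jmath\dot\alpha B_K)$, which is not real. This proves the claim.

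The identity $H=0$ says that $\partial_r(A_r/B_r)=\jmath\dot\theta_r\,A_r/B_r$. Fix $r_0$ and a compact real interval on which $B_{r_0}$ has no zero. On that interval, for $r$ near $r_0$, integration gives

$$
A_r/B_r=e^{\jmath(\theta_r-\theta_{r_0})}A_{r_0}/B_{r_0}.
$$

So the zero-free entire function $e^{\jmath(\theta_r-\theta_{r_0})}$ is rational, and hence constant. This forces $\theta_r=\theta_{r_0}$, a contradiction. Thus $\mathcal Z$ is finite.

*Counting.* View (7) as a real linear system in $3K+1$ unknowns. Then $\mathcal Z$ is the common zero set of its maximal minors. Only $K+1$ columns depend on $(u,v)$. Their entries are trigonometric polynomials of degree at most $K(2K-1)$ in $\arg u$ and at most $2K$ in $\arg v$.

Use tangent half-angle coordinates, rotated so that the chart contains the finite set $\mathcal Z$. After clearing denominators, the minors have total degree at most $2K(K+1)(2K+1)\le12K^3$. By (S4), $|\mathcal Z|\le288K^6$. ∎

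**Proof of part 4.** For $K=1$ the claim follows from part 2, so let $K\ge2$. It suffices to treat $N=\lfloor3K/2\rfloor+2$. Indeed, an explanation of a longer record explains the shorter one after its invisible impulses are deleted. If the result has $K$ impulses, none was deleted.

We then have

$$
5\le N\le2K+1,\qquad \dim\mathcal F=2N-4,\qquad \dim\mathcal N(\xi)\ge\nu:=2N-3K-2\ge1 .
$$

*Step 1: counting normal vectors.* Every nonzero $f\in\mathcal N(\xi)$ has $F\neq0$. Otherwise $P\bar P$ would divide the nonzero real polynomial $S$, which would give $2K-2\le N-4$.

By Lemma 3, $\mathcal N(\xi)$ depends only on the pair $(P/\lambda,D)$, which has $3K-2$ real parameters. Each nonzero $f$ belongs to only finitely many such pairs, since $f$ and $F$ have finitely many monic divisors.

Suppose that $\dim\mathcal N(\xi)\ge m\geq 1$ on a nonempty open semialgebraic set $\mathcal O\subset\mathcal X$. Applying (S1) to the set of triples $(P/\lambda,D,f)$ with $0\ne f\in\mathcal N(\xi)$ gives

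$$
\dim\bigcup_{\xi\in\mathcal O}\mathcal N(\xi)\ \ge\ 3K-2+m .
$$

Since $3K-2+\nu=\dim\mathcal F$, this has two consequences.

- The value $m=\nu+1$ is impossible. So $d\Phi$ is injective on an open semialgebraic set $\mathcal X'$ whose complement has dimension at most $3K+1$.
- For every nonempty open semialgebraic $\mathcal O$, the union above has interior points in $\mathcal F$.

*Step 2: degenerate competitors.* Explanations with $L<K$ have at most $3L+2(K-L)+2\le3K+1$ real parameters. Those with $L=K$ that lie outside $\mathcal X'$ also belong to a set of dimension at most $3K+1$. The data produced by all these explanations lie in a semialgebraic set of dimension at most $3K+1$.

The fibres of $\Phi$ on $\mathcal X'$ are discrete, hence finite. So the preimage of that set in $\mathcal X'$ has measure zero.

It remains to show that the set of $\xi\in\mathcal X'$ sharing their data with another point of $\mathcal X'$ has measure zero. Suppose it does not. By (S2) and (S3), there are a nonempty open semialgebraic set $\mathcal O\subset\mathcal X'$ and a $C^1$ map $\sigma:\mathcal O\to\mathcal X'$ with

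$$
\sigma(\xi)\ne\xi,\qquad\Phi(\sigma(\xi))=\Phi(\xi).
$$

By the chain rule, the image of $d\Phi_\xi$ is contained in that of $d\Phi_{\sigma(\xi)}$. The two images have the same dimension, so $\mathcal N(\sigma(\xi))=\mathcal N(\xi)$.

*Step 3: using the normal vector as a parameter.* Call $f\in\mathcal F$ *regular* if $\deg F=N-2$, both $F$ and $f$ have simple roots, and $f$ is coprime to $\bar f$. These conditions say that certain polynomials in the coefficients do not vanish. They hold when $F$ has $N-2$ simple roots and $S$ is a small nonzero constant. So regular elements are dense in $\mathcal F$. By Step 1, there are $\xi_0\in\mathcal O$ and a regular $f_0\in\mathcal N(\xi_0)$.

For $f\in\mathcal F$ near $f_0$, the roots $\zeta_1,\dots,\zeta_{N-2}$ of $f$ and the real roots $\tau_l$ of $F$ depend smoothly on $f$. No $\zeta_l$ is real. Define $\xi(f)\in\mathcal O$ by following the roots that belong to $\xi_0$, keeping $\lambda,u,v$ fixed. By Lemma 3,

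$$
f\in\mathcal N(\xi(f))=\mathcal N(\sigma(\xi(f))).
$$

So the numerator roots of $\sigma(\xi(f))$ are also among the $\zeta_l$, and its denominator roots are among the $\tau_l$. By continuity, their index sets are constant near $f_0$.

Let $\chi_l=1$ if $\zeta_l$ is used only by $\xi(f)$, let $\chi_l=-1$ if it is used only by $\sigma(\xi(f))$, and let $\chi_l=0$ otherwise. Define $\chi'_l$ in the same way for $\tau_l$.

Differentiate $\Phi(\xi(f))=\Phi(\sigma(\xi(f)))$ at $f_0$ in a direction $\dot f\in\mathcal F$. By (6),

$$
\sum_l\frac{\chi_l\dot\zeta_l}{n-\zeta_l}-\sum_l\frac{\chi'_l\dot\tau_l}{n-\tau_l}=h(n),\qquad n\in I. \tag{8}
$$

The sums run over nonzero $\chi_l$ and $\chi_l'$, $h$ is a polynomial of degree at most 2, and

$$
\dot\zeta_l=-\dot f(\zeta_l)/f_0'(\zeta_l),\qquad \dot\tau_l=-\dot F(\tau_l)/F_0'(\tau_l).
$$

The number $m$ of nonzero terms on the left of (8) cannot satisfy $1\le m\le N-3$. The poles are distinct, so clearing denominators would give a nonzero polynomial of degree at most $m+2<N$ with $N$ zeros.

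*Step 4: choosing the direction.* Suppose some $\chi_l\ne0$, say $\chi_1\neq0$. We take $\dot F=0$, so that all $\dot\tau_l$ vanish.

- If $K=2$, take $\dot f=\jmath$. Each numerator has one root, so $1\le m\le2=N-3$.
- If $K\ge3$, then $N\ge6$, and we may take $\dot f=\jmath(x-\zeta_2)(x-\bar\zeta_2)$. Then $\dot\zeta_2=0$, while $\dot\zeta_1\ne0$ by regularity. So $1\le m\le N-3$.

Both cases are impossible, so all $\chi_l$ vanish.

Next suppose $\chi'_1\ne0$, and take $\dot f=F_0/(x-\tau_1)$. Among the $\tau_l$, only $\tau_1$ moves. So $m=1$, which is again impossible.

Thus $\xi_0$ and $\sigma(\xi_0)$ have the same denominator and proportional numerators. The sample $z_0$ shows that the numerators are equal. The samples $z_1$ and $z_2$ then show that $v$ and $u$ are equal. This contradicts $\sigma(\xi_0)\ne\xi_0$.

We have shown that the explanation is unique for almost every $\xi$. By chirp invariance, uniqueness depends only on $(P,D)$. For a fixed chirp, the map $(\tau,\mu)\mapsto(P,D)$ is a local diffeomorphism wherever the $\tau_k$ are distinct non-integers. It therefore pulls null sets back to null sets, which proves part 4. ∎

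### 3.4. Optimality of the Sample Counts

**An interlacing pair.** For $m\ge1$ and $\eta=1/\sqrt2$, put

$$
E(x)=\prod_{i=0}^{m-1}(x-2i),\qquad O(x)=\prod_{i=0}^{m-1}(x-2i-1),\qquad G_\pm=O\pm\eta E .
$$

Then

$$
G_+(n)=(-1)^nG_-(n),\qquad n=0,\dots,2m-1. \tag{9}
$$

For $0\le i<m$, the sign of $O(2i)$ is $(-1)^{m-i}$ and the sign of $E(2i+1)$ is $(-1)^{m-i-1}$. So $G_+$ has a root in each interval $(2i,2i+1)$. Likewise, $G_-$ has a root in $(2i+1,2i+2)$ for $i<m-1$, and one more beyond $2m-1$.

Each polynomial therefore has $m$ simple real roots, and the two root sets are disjoint. No root is an integer, because $\eta$ is irrational and $E$, $O$ have no common root.

**Part 2 fails for $N=4K-2$.** Take $m=2K-1$. Factor $G_+=P_1D_2$ and $G_-=P_2D_1$, with $D_1$ and $D_2$ monic of degree $K$. By (9), $P_1/D_1=(-1)^nP_2/D_2$ on $I$. Since $(-1)^n$ is a chirp sequence, two off-grid signals with disjoint supports have the same samples. For $K\ge2$, all their impulses can be chosen inside the observation window.

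**Part 1 fails for $N=6K-4$.** For $K=1$, use the preceding example. For $K\ge2$, take $R(x)=1/(x-\tfrac12)$ and $(u,v)=(e^{2\pi\jmath/3},1)$. Then $w_n\ne1$ exactly when $n\equiv2\pmod3$, which happens for $2K-2$ indices in $I$.

Split these indices into two sets of size $K-1$. Write $(\bar w_n-1)R(n)=\varepsilon_{1,n}-\varepsilon_{2,n}$, with $\varepsilon_1$ supported on the first set and $\varepsilon_2$ on the second. Then

$$
R(n)+\varepsilon_{1,n}=\bar w_nR(n)+\varepsilon_{2,n},\qquad n\in I .
$$

These two explanations have $K$ impulses each and different supports.

**Part 4 fails for $N=\lfloor3K/2\rfloor+1$.** Here $N\le2K$. Take $m=K$, $D_\pm=G_\pm/(1\pm\eta)$ and $\kappa=(1+\eta)/(1-\eta)$. For every $P$ allowed in the definition of $\mathcal X$, equation (9) shows that

$$
\xi=(P,D_+,1,1)\qquad\text{and}\qquad\xi'=(\kappa P,D_-,1,-1)
$$

have the same data.

The space $\{f\in\mathcal F: D_+\text{ divides }F\}$ has real dimension

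$$
(N-K-1)+\max(N-3,0)\le2K-2 .
$$

Each nonzero element has finitely many monic divisors, and proportional elements have the same ones. So the monic polynomials of degree $K-1$ that divide some nonzero element form a set of dimension at most $2K-3$, which is empty when $K=1$. All monic polynomials of that degree form a space of dimension $2K-2$. By Lemma 3, we can therefore choose $P$ with $\mathcal N(\xi)=0$.

For this choice $d\Phi_\xi$ is onto. So $\Phi$ maps every neighbourhood of $\xi$ onto a neighbourhood of $\Phi(\xi)=\Phi(\xi')$. Every point close enough to $\xi'$ thus shares its data with a point near $\xi$, and the two supports are disjoint. By chirp invariance, for every chirp there is a nonempty open set of signals that are not determined. This completes the proof of Theorem 1. ∎

**Remark (Known Transforms and More General Phases).** When $\mathbf\Lambda_{\mathsf S}$ is known, the list in part 3 reduces to one signal, which is the conclusion of [3, Theorem 1]. The sufficiency statements also apply to any subfamily of the transforms considered here, such as fractional Fourier transforms of unknown order or Fresnel transforms of unknown distance. Lemma 1(b) uses only the magnitudes $|y_n|$. So $4K-1$ samples determine the locations and the moduli of the weights of all off-grid impulses, even if $\theta$ in (1) is an arbitrary unknown real function.

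## 4. CONCLUSION

For noiseless ideal low-pass samples at a known step, FRI recovery does not require knowledge of the real SAFT matrix, apart from the unavoidable gain and aliasing ambiguities. The exact sample counts are $\lfloor3K/2\rfloor+2$ for almost all signals, $4K-1$ for off-grid signals, and $6K-3$ for all visible signals. With $2K+1$ samples, only polynomially many candidates remain. We have not treated noise, non-real parameter matrices, or a kernel width that differs from the sampling step. We also do not claim that the list size $O(K^6)$ is optimal.
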